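\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{rmk}{Remark}

\begin{document}
\title{A Short Proof of Practical Stability under Neural Operator Feedback for a First-Order PIDE with Spatially-Varying State Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qi, Hu, Zhang, and Krstic showed that a transport PIDE with a spatially-varying recirculation delay is semiglobally practically stable in $L^2$ when its backstepping feedback is replaced by a neural operator whose error stays small along the trajectory. We give a short proof that uses no kernel estimates, inverse transformation, or Lyapunov functional, and that treats the two branches of the feedback together. It rests on one identity: the error of the controller at time $t$ is the outlet value at time $t+1$. The condition on the error, implicit in the original statement, cannot be dropped for arbitrary networks that read point values of the state. We show that it is met, for all delays in a compact admissible class, by a DeepONet that reads running integrals of the state, provided that one kernel-free term of the feedback is evaluated exactly.
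\end{abstract}

\begin{IEEEkeywords}
Hyperbolic PIDE, spatially-varying delay, backstepping, prediction, DeepONet, practical stability.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{e} study the partial integro-differential equation (PIDE)
\begin{align}
\partial_t x(s,t)&=-\partial_s x(s,t)+\int_s^1 f(s,q)x(q,t)\,dq+c(s)x(1,t-\tau(s)),\qquad 0<s<1,\ t>0,\label{plant}\\
x(0,t)&=U(t),\qquad x(s,0)=x_0(s),\label{bc}
\end{align}
in which the outlet value returns to the point $s$ after a delay $\tau(s)$. Zhang and Qi \cite{ZQ} designed a backstepping controller for this plant. Qi, Hu, Zhang, and Krstic \cite{QHZK} replaced the controller by a single DeepONet \cite{Lu}, and their main result \cite[Theorem 2]{QHZK} is the semiglobal practical stability of the closed loop. Their proof passes through five Lipschitz lemmas, with two successive-approximation series and a three-case comparison of the feedback branches. It also uses bounds on the kernels of the direct and inverse transformations, and a Lyapunov functional.

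We replace this argument by three short lemmas. First, an integration by parts removes the kernel from the controller and shows that the control error at time $t$ equals $x(1,t+1)$. Second, one energy inequality, read forward and backward in time, compares the state with the outlet signal. Third, the controller is continuous in the delay and the state because linear equations pass to weak limits. Stability follows since the initial data leave the system in finite time. Apart from textbook analysis, we use only the density of ReLU networks in finite dimensions \cite{Leshno}.

The proof in \cite{QHZK} takes the approximation error to be at most $\epsilon$ at all times. We state this condition explicitly, and require it only while the state lies in the $L^2$ ball of the theorem. Under it, and for admissible delays (Assumption \ref{A1}), Theorem \ref{main}(a) gives the result of \cite{QHZK}, with constants no worse than those that the original proof yields (Remark \ref{constants}). The condition does not follow from $L^2$ smallness of the initial state, and without it the conclusion can fail for networks that read point values. Theorem \ref{main}(b) removes it for a network that reads running integrals of the state and is supplemented by the one term of the feedback that contains no kernel.

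Several of the ideas come from earlier work. Strecker and Aamo \cite{SA} control $2\times2$ hyperbolic systems by predicting the solution on the set that the input cannot yet reach, and in the linear case they recover the backstepping law. Karafyllis and Krstic \cite{KK} reduce first-order hyperbolic PDEs to integral delay equations. A time window of the output serves as the state in flatness-based design \cite{WR}. Our approximation step is the sampling argument of Chen and Chen \cite{CC}; for approximation on balls through weak compactness, see \cite{CST}.

Learning an entire backstepping feedback was proposed by Bhan, Shi, and Krstic \cite{BSK}, and learned gains for \eqref{plant} with constant delay appear in \cite{QZK}. Two recent papers solve a backstepping target system explicitly instead of using a Lyapunov functional: \cite{ZhQ} for constant delays and exact feedback, and \cite{K26} for a nonlinear delay-free plant under a neural operator. Our last step is of the same kind. Both papers rely on kernel estimates, and \cite{K26} assumes a uniform Lipschitz bound on the trajectory to keep it in the approximation set.

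Section \ref{sec:control} rewrites the controller as a prediction, and Section \ref{sec:approx} approximates it. Section \ref{sec:stab} proves stability, Section \ref{sec:ex} gives the counterexample, and Section \ref{sec:concl} concludes. The Appendix, which the main proof does not use, recovers the Lipschitz continuity of the controller.

\textbf{Notation:} We write $\|\cdot\|$ for the $L^2$ norm on $[0,1]$ or $[0,1]^2$, $\|\cdot\|_\infty$ for the supremum norm, and $x(t)$ for $x(\cdot,t)$. We set
\[
y(t)=x(1,t),\qquad g(s)=s-\tau(s),\qquad \bar c=\|c\|_\infty,\qquad \bar f=\|f\|_\infty,\qquad \Delta=\{(s,t):0\le t\le s\le1\}.
\]

\section{Backstepping Control as a Prediction of the Outlet}\label{sec:control}

\begin{assump}\label{A1}
The delay belongs to a compact set $\mathcal D\subset C^1[0,1]$. There are positive constants $\underline B_\tau$, $B_\tau$, $\gamma$ such that every $\tau\in\mathcal D$ satisfies $\underline B_\tau\le\tau\le B_\tau$, and $g'(s)\ge\gamma$ wherever $g(s)>0$.
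\end{assump}

\begin{assump}\label{A2}
The functions $c$ and $f$ are of class $C^1$ on $[0,1]$ and $\{0\le s\le q\le1\}$, respectively.
\end{assump}

Both assumptions are in force throughout.

\begin{rmk}
(1) The constants of \cite{QHZK} involve bounds on $\tau$, a Lipschitz constant of $\tau'$, and a lower bound $\underline g'=\gamma>0$. By the Arzel\`a--Ascoli theorem, the delays admitted there with given values of these bounds lie in one such set $\mathcal D$.

(2) We have $g(0)<0$, and $g$ increases once it is positive. Hence $\{g\le0\}$ is an interval $[0,q_\tau]$. The two feedback branches of \cite{QHZK} are the cases $q_\tau=1$ and $q_\tau<1$. If $q_{\tau_1}<q_{\tau_2}$, then $g_2(q_{\tau_2})\le0$ and $g_1(q_{\tau_2})\ge\gamma(q_{\tau_2}-q_{\tau_1})$. Therefore
\begin{equation}\label{qtau}
|q_{\tau_1}-q_{\tau_2}|\le\|\tau_1-\tau_2\|_\infty/\gamma .
\end{equation}
\end{rmk}

As in \cite{QHZK}, the past of the outlet is stored in a second state $u(s,r,t)$, $(s,r)\in[0,1]^2$, with $\tau(s)\partial_tu=\partial_ru$, $u(s,1,t)=y(t)$, and an arbitrary initial value $u_0$. Explicitly,
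\begin{equation}\label{H}
u(s,r,t)=H(s,t+\tau(s)r),\qquad
H(s,t)=\begin{cases}u_0(s,t/\tau(s)),&t\le\tau(s),\\ y(t-\tau(s)),&t>\tau(s).\end{cases}
\end{equation}
The plant becomes $\partial_tx+\partial_sx=R$, where
\begin{equation}\label{R}
R(s,t)=\int_s^1f(s,q)x(q,t)\,dq+c(s)H(s,t).
\end{equation}
Solutions are understood along characteristics:
\begin{equation}\label{char}
x(s,t)=\int_0^{\min\{s,t\}}R(s-\theta,t-\theta)\,d\theta+
\begin{cases}x_0(s-t),&t\le s,\\ U(t-s),&t>s,\end{cases}
\end{equation}
almost everywhere, and $y$ is given by the same formula with $s=1$.

Let $x_0,u_0\in L^2$ and $U\in L^2_{\rm loc}[0,\infty)$. On each time interval of length $\underline B_\tau$, the function $H$ is known from the past, and \eqref{R}--\eqref{char} is a linear Volterra equation in $L^2(0,1)$. Thus there is a unique solution, $(x(t),u(t))$ is continuous in $L^2$, and $y\in L^2_{\rm loc}$. A time shift of a solution is again a solution. The equations for $x|_\Delta$ and $y|_{(0,1)}$ form a closed system that does not contain $U$, and this system is uniquely solvable for the same reason. We call its solution the \emph{prediction} from $(\tau,x_0,u_0)$.

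We now recall the controller. Let
\begin{equation}\label{kappa}
\kappa_\tau(s)=\frac{c(g^{-1}(s))}{g'(g^{-1}(s))}\quad\text{for }0<s<g(1),\qquad \kappa_\tau(s)=0\quad\text{otherwise}.
\end{equation}
The kernel of \cite{ZQ,QHZK} is a bounded function on $\{0\le s\le q\le1\}$ that solves, along characteristics,
\begin{align}
(\partial_s+\partial_q)K(s,q)&=f(s,q)-\int_s^qK(s,r)f(r,q)\,dr,\label{K1}\\
K(s,1)&=\int_{\{q:\,g(q)>s\}}c(q)K(s+\tau(q),q)\,dq-\kappa_\tau(s).\label{K2}
\end{align}
Both branches of the feedback are given by
\begin{equation}\label{bs}
\int_0^1K(0,q)x(q)\,dq+\int_0^1\!\int_0^{\min\{q,\tau(q)\}}c(q)K(p,q)\,u\Big(q,\frac p{\tau(q)}\Big)dp\,dq-\mathcal L(\tau,u),
\end{equation}
where
\begin{equation}\label{L}
\mathcal L(\tau,u)=\int_0^{q_\tau}c(q)\,u\Big(q,\frac q{\tau(q)}\Big)dq .
\end{equation}
The line integral $\mathcal L$ is defined for continuous $u$. Along an $L^2$ solution it equals $\int_0^{q_\tau}c(q)H(q,t+q)\,dq$, which is an $L^2_{\rm loc}$ function of $t$ by the Cauchy--Schwarz inequality and Fubini's theorem.

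\begin{definition}
With $(x,y)$ the prediction from $(\tau,x_0,u_0)$, set
\begin{equation}\label{G}
\mathcal G(\tau,x_0,u_0)=-\iint_\Delta f(t,q)x(q,t)\,dq\,dt-\int_0^1\kappa_\tau(s)y(s)\,ds .
\end{equation}
The \emph{control operator} is $\mathcal U=\mathcal G-\mathcal L$.
\end{definition}

\begin{lemma}[The control error is the future outlet]\label{identity}
For any bounded solution $K$ of \eqref{K1}--\eqref{K2}, the feedback \eqref{bs} equals $\mathcal U(\tau,x,u)$. Moreover, every solution of the plant satisfies
\begin{equation}\label{key}
y(t+1)=U(t)-\mathcal U(\tau,x(t),u(t))\qquad\text{for a.e. }t>0 .
\end{equation}
\end{lemma}

\begin{proof}
Along the characteristic $q=\sigma+t$, the product $K(t,q)x(q,t)$ has derivative $x\,(\partial_s+\partial_q)K+KR$. Integrate over $0<t<1-\sigma$ and $0<\sigma<1$. By Fubini's theorem, the contributions of the integral terms in \eqref{R} and \eqref{K1} cancel, which leaves
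\[
\int_0^1K(s,1)y(s)\,ds-\int_0^1K(0,q)x_0(q)\,dq=\iint_\Delta\big[f(t,q)x(q,t)+c(q)K(t,q)H(q,t)\big]dq\,dt .
\]
Split the last term at $t=\tau(q)$. The part $t\le\tau(q)$ is the double integral in \eqref{bs}, evaluated at $u_0$. By the substitution $s=t-\tau(q)$ and \eqref{K2}, the part $t>\tau(q)$ is $\int_0^1(K(s,1)+\kappa_\tau(s))y(s)\,ds$. The terms with $K(s,1)$ cancel, so the first two terms of \eqref{bs} add up to \eqref{G}.

For \eqref{key}, evaluate \eqref{char} at $(1,t+1)$ and split the delayed term at $q_\tau$:
\[
y(t+1)=U(t)+\int_0^1\!\int_\theta^1f(\theta,q)x(q,t+\theta)\,dq\,d\theta+\int_{q_\tau}^1c(q)y(t+g(q))\,dq+\mathcal L(\tau,u(t)).
\]
After the substitution $s=g(q)$ in the second integral, the two integrals add up to $-\mathcal G(\tau,x(t),u(t))$.
\end{proof}

To compare the state with the outlet, define
\[
W(t)=\|x(t)\|^2+\|u(t)\|^2,\qquad Z(t)=\int_t^{t+1}y(\theta)^2d\theta+\|u(t)\|^2 .
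\]

\begin{lemma}[Norm equivalence]\label{equiv}
There are constants $k_1,k_2$ such that, for every $\tau\in\mathcal D$, every solution, and every $t\ge0$,
\begin{equation}\label{k}
Z(t)\le k_1W(t),\qquad W(t)\le k_2Z(t).
\end{equation}
One may take $k_1=k_2=(2+B_\tau)e^{4(\bar f+\bar c^2)}$.
\end{lemma}

\begin{proof}
By time invariance it suffices to compare $Z(0)$ with $W(0)$. For $0\le t\le1$ let
\[
E(t)=\int_t^1x(s,t)^2ds+\int_0^ty(\theta)^2d\theta .
\]
Integrating $x^2$ along the characteristics in $\Delta$ gives $\dot E(t)=2\int_t^1xR\,ds$. With $\lambda=2(\bar f+\bar c^2)$, equations \eqref{R} and \eqref{H} yield
\begin{equation}\label{energy}
|\dot E(t)|\le\lambda E(t)+\tfrac12\|H(t)\|^2,\qquad \int_0^t\|H(\theta)\|^2d\theta\le B_\tau\|u_0\|^2+E(t).
\end{equation}
Integrating forward from $0$, and backward from $1$, we obtain
\[
E(t)\le2E(0)+B_\tau\|u_0\|^2+2\lambda\int_0^tE,\qquad
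E(t)\le2E(1)+B_\tau\|u_0\|^2+2\lambda\int_t^1E .
\]
By Gronwall's inequality,
\begin{equation}\label{Ebound}
\max_{[0,1]}E\le e^{2\lambda}\big(2\min\{E(0),E(1)\}+B_\tau\|u_0\|^2\big).
\end{equation}
Since $W(0)=E(0)+\|u_0\|^2$ and $Z(0)=E(1)+\|u_0\|^2$, this proves \eqref{k}.
\end{proof}

\section{Approximation of the Controller with DeepONet}\label{sec:approx}

Universal approximation requires only continuity on a compact set. Given $B_x,B_u>0$, let
\[
\mathcal B=\{(x,u):\|x\|^2+\|u\|^2\le B_x^2+B_u^2\}.
\]
In the weak topology of $L^2$, this ball is compact and metrizable. On the compact set $\mathcal D$, uniform convergence and $C^1$ convergence coincide.

\begin{lemma}[Continuity of the control operator]\label{cont}
If $\tau_n\to\tau$ in $\mathcal D$ and $(x_{0n},u_{0n})\rightharpoonup(x_0,u_0)$ weakly in $L^2$, then $\mathcal G(\tau_n,x_{0n},u_{0n})\to\mathcal G(\tau,x_0,u_0)$. Moreover, $\mathcal U$ is continuous on $\mathcal D\times C[0,1]\times C([0,1]^2)$ in the supremum norms.
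\end{lemma}

\begin{proof}
By \eqref{energy} and \eqref{Ebound}, the predictions $(x_n,y_n)$ are bounded in $L^2(\Delta)\times L^2(0,1)$, and the functions $H_n$ are bounded in $L^2(\Delta)$. Take any subsequence along which $(x_n,y_n)\rightharpoonup(x,y)$. For a continuous function $\varphi$ on $\mathbb R^2$ supported in $\Delta$,
\[
\iint_\Delta H_n\varphi=\int_0^1\!\int_0^1\big[u_{0n}(s,r)\,\tau_n(s)\varphi(s,\tau_n(s)r)+y_n(r)\,\varphi(s,r+\tau_n(s))\big]dr\,ds .
\]
The factors multiplying $u_{0n}$ and $y_n$ converge uniformly. Hence $H_n\rightharpoonup H$, where $H$ is built from $(\tau,u_0,y)$ by \eqref{H}. Equations \eqref{R} and \eqref{char}, including the formula for $y$, are bounded linear relations in $L^2$ that do not contain $\tau$, so they pass to the limit. By uniqueness, $(x,y)$ is the prediction from $(\tau,x_0,u_0)$. The whole sequence therefore converges weakly to this prediction.

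Next, $|\kappa_{\tau_n}|\le\bar c/\gamma$. If $0<s<g(1)$, every cluster point of $g_n^{-1}(s)$ solves $g(q)=s$, so $g_n^{-1}(s)\to g^{-1}(s)$ and $\kappa_{\tau_n}(s)\to\kappa_\tau(s)$. If $s>g(1)$, then $\kappa_{\tau_n}(s)=0$ for large $n$. Thus $\kappa_{\tau_n}\to\kappa_\tau$ strongly in $L^2$, and both terms of \eqref{G} converge.

Finally, $\mathcal L$ is continuous in the supremum norms by \eqref{qtau} and dominated convergence.
\end{proof}

Regard $v=(\tau,x,u)$ as an $\mathbb R^3$-valued function on $[0,1]^2$, and let $v_m$ be its values on the uniform $m\times m$ grid. By a \emph{network} we mean a ReLU network $\mathcal N$ with one hidden layer. The map $v\mapsto\mathcal N(v_m)$ is a DeepONet with any prescribed number of basis components: take one trunk output equal to $1$ and the others equal to $0$. We also use the running integrals
\[
Jx(s)=\int_0^sx,\qquad Ju(s,r)=\int_0^s\!\int_0^ru .
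\]

\begin{theorem}[DeepONet approximation]\label{approx}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\epsilon>0$.

(a) Let $\Omega\subset\mathcal D\times C[0,1]\times C([0,1]^2)$ be compact. For every large $m$ there is a network with $|\mathcal N(v_m)-\mathcal U(v)|<\epsilon$ for all $v\in\Omega$.

(b) For every large $m$ there is a network with $|\mathcal N((\tau,Jx,Ju)_m)-\mathcal G(\tau,x,u)|<\epsilon$ on all of $\mathcal D\times\mathcal B$.
\end{theorem}

\begin{proof}
Let $\Phi$ be a continuous real function on a compact set $\Omega\subset C([0,1]^2;\mathbb R^3)$, and extend it to the whole space by Tietze's theorem. By equicontinuity, the piecewise bilinear interpolants $I_mv$ converge to $v$ uniformly over $\Omega$. By compactness, $|\Phi(I_mv)-\Phi(v)|<\epsilon/2$ on $\Omega$ for large $m$. Now $\Phi(I_mv)$ is a continuous function of the finite vector $v_m$, and every continuous function on a compact subset of $\mathbb R^n$ is a uniform limit of networks \cite{Leshno}. So some network satisfies $|\mathcal N(v_m)-\Phi(v)|<\epsilon$ on $\Omega$.

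For (a), take $\Phi=\mathcal U$ and use Lemma \ref{cont}. For (b), note that $J$ is an injective compact operator from $L^2$ into the continuous functions. Hence $\Lambda(\tau,x,u)=(\tau,Jx,Ju)$ is a homeomorphism from $\mathcal D\times\mathcal B$, with the weak topology on $\mathcal B$, onto a compact set $\Omega$. Take $\Phi=\mathcal G\circ\Lambda^{-1}$, which is continuous by Lemma \ref{cont}.
\end{proof}

Part (a) provides the controller $\mathcal N((\tau,x,u)_m)$ of \cite{QHZK}. Part (b) provides the controller
\begin{equation}\label{Uhat}
\hat{\mathcal U}(\tau,x,u)=\mathcal N\big((\tau,Jx,Ju)_m\big)-\mathcal L(\tau,u).
\end{equation}
Each uses one network for all delays and both branches, and neither requires a kernel to be computed online.

\section{Semiglobal Practical Stability under DeepONet}\label{sec:stab}

Let $k_1,k_2$ be any constants for which \eqref{k} holds, and let $a>0$ be any decay rate. Set
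\begin{equation}\label{M}
\mu=\max\{1,1/\underline B_\tau\},\qquad M_1=k_1k_2\,\mu\,e^{a(1+B_\tau)},\qquad M_2=2k_2 .
\end{equation}

\begin{theorem}[Semiglobal practical stability]\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, let $\tau\in\mathcal D$ and $B_x,B_u>0$, and suppose that
\begin{equation}\label{small}
0<\epsilon<\epsilon^*:=\sqrt{\frac{B_x^2+B_u^2}{M_2}},\qquad
\|x_0\|^2+\|u_0\|^2<B_0:=\frac{B_x^2+B_u^2-M_2\epsilon^2}{M_1}.
\end{equation}

(a) Consider a solution under any controller for which
\begin{equation}\label{err}
|U(t)-\mathcal U(\tau,x(t),u(t))|\le\epsilon\qquad\text{for a.e. $t$ such that }(x(t),u(t))\in\mathcal B .
\end{equation}
Then the state remains in $\mathcal B$ and, for all $t\ge0$,
\begin{equation}\label{est}
\|x(t)\|^2+\|u(t)\|^2\le M_1e^{-at}\big(\|x_0\|^2+\|u_0\|^2\big)+M_2\epsilon^2 .
\end{equation}
For $t\ge1+B_\tau$ the first term on the right can be omitted.

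(b) Under the controller \eqref{Uhat}, the closed loop has a unique solution on $[0,\infty)$. It satisfies \eqref{err}, and hence the conclusions of (a).
\end{theorem}

\begin{proof}
(a) Let $T\in[0,\infty]$ be the first time at which $W\ge B_x^2+B_u^2$. By \eqref{key} and \eqref{err}, $|y|\le\epsilon$ a.e. on $(1,T+1)$. Fix a finite $t\le T$. By \eqref{H},
\[
Z(t)=\int_t^{t+1}y(\theta)^2d\theta+\int_0^1\frac1{\tau(s)}\int_t^{t+\tau(s)}H(s,\theta)^2d\theta\,ds .
\]
Both terms are averages, so the values of $y$ after time $1$ contribute at most $\epsilon^2$ to each. With $t_1=\min\{t,1\}$, the values of $u_0$ and of $y|_{(0,1)}$ contribute at most
\[
\int_{t_1}^1y^2+\frac1{\underline B_\tau}\int_0^{t_1}y^2+\|u_0\|^2\le\mu Z(0),
\]
and they contribute nothing once $t\ge1+B_\tau$. By \eqref{k},
\[
W(t)\le k_1k_2\,\mu\,W(0)\,\mathbf 1_{\{t<1+B_\tau\}}+2k_2\epsilon^2 ,
\]
which implies \eqref{est} for $t\le T$. If $T$ were finite, \eqref{est} and \eqref{small} would give $W(T)<B_x^2+B_u^2$, contrary to the definition of $T$ and the continuity of $W$. Hence $T=\infty$.

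(b) Condition \eqref{err} is Theorem \ref{approx}(b), so only well-posedness remains. For $U\in L^2(0,1)$, let $(\Gamma U)(t)$ be the value of \eqref{Uhat} along the solution with input $U$. Then $\Gamma U\in L^2(0,1)$. For $t\le1$, the quantities $y(t)$, $H(t)$, $u(t)$, and $\mathcal L(\tau,u(t))$ do not depend on $U$. For two inputs, \eqref{char} and Gronwall's inequality therefore give $\|x_1(t)-x_2(t)\|^2\le e^{2\bar f}\int_0^t|U_1-U_2|^2$. Since $\mathcal N$ is globally Lipschitz and $\|Jx\|_\infty\le\|x\|$,
\[
|(\Gamma U_1-\Gamma U_2)(t)|^2\le C\int_0^t|U_1-U_2|^2
\]
for a constant $C$. Thus some iterate of $\Gamma$ is a contraction, and $\Gamma$ has a unique fixed point. Repeating this on consecutive unit intervals gives the unique global solution.
\end{proof}

The constants $M_1,M_2$ do not depend on $B_x$, $B_u$, or $\epsilon$. So $B_0$ can be made arbitrarily large and the residual $M_2\epsilon^2$ arbitrarily small.

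\begin{rmk}\label{constants}
In \cite[Theorem 2]{QHZK}, the thresholds $\epsilon^*$ and $B_0$ are also given by \eqref{small}. The constants there are $a=\min\{b_1,b_2/B_\tau\}$, $M_1=k_1k_2\beta_2/\beta_1$, and $M_2=k_2\beta_2A$, where $b_1,b_2>0$, $\beta_2=\max\{e^{b_1},1/\underline B_\tau\}$, and $\beta_1\le1/A$. Two slips should be corrected. The condition $Ae^{-b_1}=e^{b_2}$ in that proof gives $A=e^{b_1+b_2}$ rather than $e^{b_1b_2}$, and its Gronwall step gives $M_2=k_2\beta_2A/a$.

The target state in \cite{QHZK} solves $\partial_tz=-\partial_sz$ with $z(1,t)=y(t)$, so $z(s,t)=y(t+1-s)$. Hence $k_1,k_2$ there denote constants in the same inequalities \eqref{k}. Since
\[
\mu e^{a(1+B_\tau)}\le\beta_2e^{b_1+b_2}\le\beta_2/\beta_1,\qquad 2<e^{b_1}/b_1\le\beta_2A/a,
\]
the constants \eqref{M} are no larger than the corrected ones, and our $\epsilon^*$ and $B_0$ are no smaller.
\end{rmk}

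\section{An Example}\label{sec:ex}

We show that \eqref{err} cannot be omitted for networks that read point values. Let $c=f=0$ and $\tau\equiv2$, so that $\mathcal U=0$. Take $x_0=0$ and $u_0(s,r)=\alpha(1-s)^n\chi(r)$, where $\chi:[0,1]\to[0,1]$ is smooth, equals $1$ on $[0,1/2]$, and vanishes near $1$. These data are smooth, $W(0)\to0$ as $n\to\infty$, and $u(s,0,t)=\alpha(1-s)^n$ for $t\le1$.

The network $\max\{0,u(0,0)-B_u\}$ has zero error whenever $\|u\|_\infty\le B_u$. With $\alpha=2B_u$ it produces $U=B_u$ on $[0,1]$, so $\|x(1)\|=B_u$. Similarly, if the grid step $h$ satisfies $\ell h<B_u$, the network $\max\{0,u(0,0)-u(h,0)-\ell h\}$ has zero error whenever $u$ is $\ell$-Lipschitz. With $\alpha=B_u$, so that $\|u_0\|_\infty\le B_u$, it gives $\|x(1)\|\to B_u-\ell h>0$. In both cases \eqref{est} fails for small $\epsilon$ and large $n$, whatever the fixed constants $M_1,M_2$.

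\section{Conclusion}\label{sec:concl}

The backstepping controller for \eqref{plant} cancels the source that accumulates along the characteristic entering the domain. Its approximation error therefore appears unchanged at the outlet one time unit later. For admissible delays, practical stability follows from this fact and one energy inequality, as long as the error is small in the sense of \eqref{err}. The controller \eqref{Uhat} guarantees this condition. We have not estimated the size of the networks.

\appendix[Lipschitz Continuity of the Control Operator]

The prediction also gives a short proof of the Lipschitz property in \cite[Lemma 3]{QHZK}, for states bounded in $C^1$ and with an unspecified constant.

\begin{prop}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $B>0$. On the set where $\tau\in\mathcal D$, $\|x\|_{C^1[0,1]}\le B$, and $\|u\|_{C^1([0,1]^2)}\le B$, the operator $\mathcal U$ is Lipschitz in the supremum norms.
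\end{prop}

\begin{proof}
Take two inputs $(\tau_i,x_i,u_i)$ at supremum distance $\delta>0$. Let $C$ denote constants that depend only on $B$, $\mathcal D$, $c$, and $f$. Solving \eqref{H}--\eqref{char} step by step in bounded Borel functions gives predictions $X_i$ that satisfy \eqref{char} at every point of $\Delta$. By Gronwall's inequality, $|X_i|,|H_i|,|R_i|\le C$ on $\Delta$. The computation that proves \eqref{key}, taken at $t=0$, gives
\begin{equation}\label{corner}
X_i(1,1)=x_i(0)-\mathcal U(\tau_i,x_i,u_i).
\end{equation}
Define
\[
\rho(T)=\sup\frac{|X_1(s_1,t_1)-X_2(s_2,t_2)|}{d},\qquad d=\delta+|s_1-s_2|+|t_1-t_2|,
\]
where the supremum is over points of $\Delta$ with $t_1,t_2\le T$. It is finite because $\delta>0$. Fix two such points and put $q_i=s_i-t_i+\theta$, so that $|q_1-q_2|\le d$. Since $c$, $f$, and $x_i$ are Lipschitz, \eqref{R} and \eqref{char} give
\[
|X_1(s_1,t_1)-X_2(s_2,t_2)|\le Cd+C\int_0^{\min\{t_1,t_2\}}\big[\rho(\theta)d+|H_1(q_1,\theta)-H_2(q_2,\theta)|\big]\,d\theta .
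\]
The delayed times $\eta_i=\theta-\tau_i(q_i)=g_i(q_i)-(s_i-t_i)$ differ by at most $Cd$. If both are nonpositive, the difference of the $H_i$ is at most $Cd$, because the $u_i$ are Lipschitz. If both are positive, it is $|X_1(1,\eta_1)-X_2(1,\eta_2)|\le C\rho(\theta)d$. Otherwise some $\eta_i$ lies in $(0,Cd]$. Since $s_i-t_i\ge0$ and $g_i'\ge\gamma$ where $g_i>0$, this happens only for $\theta$ in a set of measure at most $Cd$.

Hence $\rho(T)\le C+C\int_0^T\rho$, and Gronwall's inequality gives $\rho(1)\le C$. By \eqref{corner}, the two values of $\mathcal U$ differ by at most $C\delta$.
\end{proof}

\end{document}
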